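# Unrolling Dual Simulation Is Nearly Optimal for Monotone Networks: An $n^{5-o(1)}$ Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual simulation is a polynomial-time filter that hybrid subgraph matchers run before a graph neural network. On $n$-vertex inputs with a constant number of labels, an algorithm computes it in $O(n^3)$ time, whereas unrolling its rounds into a feed-forward network takes $O(n^5)$ gates. We prove that unrolling is nearly optimal for *monotone networks*, whose gates are arbitrary nondecreasing real functions of two arguments. There is an $n$-vertex data graph with two edge labels such that every monotone network deciding dual simulation of $n$-vertex patterns in it has at least $n^{5-o(1)}$ gates. The data graph may be preprocessed at no cost. More generally, for every $T$ between a certain $n^{o(1)}$ and $n^2$, a monotone network needs $Tn^{3-o(1)}$ gates to keep what dual simulation keeps while rejecting what $T$ rounds reject. Smaller monotone networks have accuracy at most $1/2+o(1)$ on a balanced distribution of patterns.

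## 1 Introduction

Graph pattern matching asks where a pattern $Q$ occurs in a data graph $G$. Since homomorphism is NP-complete, two relaxations are in common use. *Dual simulation* [16] repeatedly discards candidate pairs of vertices whose neighborhoods cannot be matched. *Order embeddings* [21] encode vertices as vectors and reject a pair when the pattern vector is not dominated by the data vector.

Guo et al. [12] combine the two in the framework HFrame, which runs the algorithm DualSim and then the neural model HGIN. They argue that a pair rejected by DualSim is also rejected by some network with monotone message and aggregation functions, but that no fixed embedding dimension suffices for all label sets. This leaves the cost of replacing the algorithm undetermined. For a fixed number of labels and vertices, a monotone network can copy DualSim by spending one block of gates on each round. A better architecture might be far smaller.

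We address three questions. (1) How large must a monotone network be to replace dual simulation? (2) Can it achieve the effect of many rounds at the cost of a few? (3) Does allowing errors help?

**Contribution.** Our results concern patterns and graphs with $n$ vertices each and two edge labels.

(1) We determine the monotone complexity of dual simulation to be $n^{5-o(1)}$ (Theorem 3). The lower bound holds for one fixed data graph, with no restriction on depth, numerical precision or symmetry. Hence the algorithm saves a factor of $n^{2-o(1)}$ over every monotone network, which is almost the length of the input.

(2) We show that each round must be paid for. For $\lambda\le T\le n^2$, where $\lambda=2^{O(\sqrt{\log n\log\log n})}$, achieving the pruning of $T$ rounds takes more than $Tn^3/\lambda$ monotone gates. Below this size, accuracy on a suitable balanced distribution is at most $1/2+o(1)$.

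(3) We give a method for fixed-point computations that reuse their input bits. Plain reachability cannot yield our bound: with one input bit per edge there are only $O(n^2)$ edges, and Bellman–Ford needs $O(n^4)$ gates. In our construction one pattern edge controls $n^{1-o(1)}$ inferences at once. We make $n^{2-o(1)}$ states look independent to every gate, although they are generated by at most $n$ random colors (Theorem 1). We then prove that a fixed order of inferences gains almost nothing from this reuse (Theorem 2).

**Related work.** Earlier work falls into three groups.

*Simulation and monotone GNNs.* Simulation is computable in cubic time [13], and Cairo and Rizzi [4] relate it to matrix multiplication. Wałęga and Cuenca Grau [20] characterize the expressive power of monotone GNNs by existential-positive modal logics. The best size lower bound for simulation that we can extract from published work is $n^{3-o(1)}$, by encoding triangle detection [1].

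*Monotone circuits.* We use Razborov's approximation method [18], which Pudlák extended to real gates [17]. Our use of vertex copies and spread families follows work on lifting and sunflowers [3, 7, 10, 15]. Counting approximation errors is not enough here. In its general form, that method measures circuits with feedback [5], and dual simulation has such circuits of size $O(n^3)$. Generating many variables from few goes back to hardness condensation [19], and related compressions give size–depth trade-offs for monotone circuits [6, 11]. Our version uses the extension property of random structures [9].

*Fixed orders of inference.* Jukna [14] surveys lower bounds for dynamic programs viewed as circuits. Eppstein [8] proves that Bellman–Ford is nearly optimal among fixed sequences of edge relaxations, using routing networks for sparse graphs. This is the closest precursor of Theorem 2. We must also handle arbitrary transitivity steps and correlated edges.

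## 2 Preliminaries

Logarithms are binary, and $n$ is sufficiently large throughout.

**Graphs.** Graphs and patterns are directed, all vertices carry the same label, and edges carry labels from $\{1,2\}$. A pattern on $n$ vertices is given by $2n^2$ edge bits.

**Dual simulation.** DualSim starts with all pairs in $V_Q\times V_G$. A *round* simultaneously removes every pair $(u,v)$ that violates one of the following conditions.

(1) For each edge $u\xrightarrow{a}u'$ there is an edge $v\xrightarrow{a}v'$ with $(u',v')$ still present.

(2) For each edge $u'\xrightarrow{a}u$ there is an edge $v'\xrightarrow{a}v$ with $(u',v')$ still present.

Let $S^T_{(Q,G)}$ be the relation after $T$ rounds. It reaches its limit $S_{(Q,G)}$ within $n^2$ rounds.

**Monotone networks.** A *monotone network* $\mathcal N$ is an acyclic circuit with one output. An input gate holds a real constant or an input bit. Every other gate applies its own function $\mathbb R^2\to\mathbb R$, nondecreasing in both arguments, to two earlier gates. The size $|\mathcal N|$ is the number of gates. The network *rejects* when its output exceeds a fixed threshold, and *accepts* otherwise.

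**Problem definition.** Fix a graph $G$, a vertex $v_0$ of $G$ and a pivot $u_0$. A monotone network on the edge bits of $Q$ is a *$T$-filter* if it accepts whenever $(u_0,v_0)\in S_{(Q,G)}$ and rejects whenever $(u_0,v_0)\notin S^T_{(Q,G)}$. An $n^2$-filter thus decides dual simulation at the pivot. The network may depend on $G$ in any way.

*Remark.* Sums with nonnegative weights, maxima, monotone activations, and the gating of nonnegative messages by edge bits are all built from monotone gates. So is the order-embedding score $\|\max(0,e_{u_0}-e_{v_0})\|_2^2$, since the data vector $e_{v_0}$ is a constant. The model therefore covers monotone pattern encoders with fixed wiring, including identity-aware and higher-order ones, combined with any data encoder. It does not cover negative weights, normalization, or the removal of duplicates before a sum. The implemented HGIN uses the last two.

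**Existing solutions.** The algorithm of [13], with reversed edges added under new labels, computes $S_{(Q,G)}$ in $O(n^3)$ time. There is also a $T$-filter of size $O(Tn^3)$. It keeps a bit "removed" for every pair and round. For each label and direction, it first computes for all $u',v$ whether $(u',v')$ is removed for every neighbor $v'$ of $v$. It then takes a Boolean matrix product with the edge bits of $Q$.

## 3 Framework for hard patterns

We define a reachability problem with shared switches, give two distributions of inputs for it, and translate it into dual simulation.

**Parameters.** Let $w$ be the least integer with $w^{w^2}\ge n$, and put
$$r=w^{6w},\qquad b=4r^2,\qquad K=2^{3w},\qquad k=\lfloor\log(n/b^4)\rfloor .$$
Then $\log b=\Theta(\sqrt{\log n\log\log n})$, $r^w\ge n^6$ and $k=o(b)$. A further parameter $m$ satisfies
$$m=60c+10\ \text{ for an integer } c\ge1,\qquad m\le \frac{4^k}{24(2k+1)}. \tag{1}$$

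**The maze.** A *base row* is a pair $(\ell,x)$ with a *phase* $\ell\in\{0,\dots,2k\}$ and $x\in\{0,1\}^k$. A *base column* is a string $y\in\{0,1\}^k$. Together they form a *base cell*, written $(\ell,xy)$.

The set $R$ of *rows* contains $b$ copies of each base row, and the set $C$ of *columns* contains $b$ copies of each base column. Rows and columns are called *lines*. The *points* of the maze are the cells in $R\times C$ and two terminals $s,t$. There are three kinds of directed links, controlled by Boolean *switches*.

(1) *Terminal links* lead from $s$ to every cell and from every cell to $t$. Each has its own switch.

(2) *Shift links* lead from every copy of $(\ell,\sigma)$, $\ell<2k$, to every copy of $(\ell+1,\sigma')$, where $\sigma'$ arises from $\sigma$ by deleting the first bit and appending any bit. Each has its own switch.

(3) *Row links* lead from $(u,v)$ to $(u',v)$ whenever $u$ has phase $2k$ and $u'$ has phase $0$. A single switch $X(u,u')$ controls these links for all columns $v$.

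A *setting* turns each switch on or off. Reachability always refers to links that are on.

**Open settings.** Choose a uniform permutation $\pi$ of $\{0,1\}^k$. For $\sigma=xy$ write $\sigma^\pi=\pi(x)y$. Choose independent uniform *tokens* $\sigma_0,\dots,\sigma_m\in\{0,1\}^{2k}$. For $1\le i\le m$, *segment* $i$ has one base cell in each phase $\ell$. Its string consists of the last $2k-\ell$ bits of $\sigma_{i-1}^\pi$ followed by the first $\ell$ bits of $\sigma_i$. Given $\pi$, condition the tokens on the segments being pairwise disjoint. This event has positive probability by (2) in Appendix A.3.

The *route* starts at $s$, enters segment 1 at phase $k$, follows the segments in order, and leaves segment $m$ at phase $k$ for $t$. It passes from segment $i$ to segment $i+1$ by the row link $(2k,\sigma_i)\to(0,\sigma_i^\pi)$.

Independently, choose a uniform *transversal*, that is, one copy of each base row and each base column. We identify these copies with the base lines. The *open setting* turns on the terminal and shift links of the route, and the row switches from $(2k,x)$ to $(0,\pi(x))$ for all $x$. All other switches are off. Then $t$ is reachable from $s$ through at most $bm$ links.

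**Closed settings.** Fix a matrix $F\in\{0,1\}^{K\times K}$ with the following *extension property*. For any at most $2w$ distinct columns of $F$ and any bits prescribed for them, more than $2w$ rows carry these bits; the same holds with rows and columns exchanged. A random matrix has this property, because each of the $2^{O(w^2)}$ requirements fails with probability at most $\exp(-2^w/8)$ by the Chernoff bound.

Give every line an independent uniform color $\chi(\cdot)\in[K]$, and put
$$z(u,v)=F(\chi(u),\chi(v)),\qquad z(s)=0,\qquad z(t)=1 .$$
The *closed setting* turns on $X(u,u')$ exactly when $\chi(u)=\chi(u')$. It turns on a terminal or shift link exactly when $z$ agrees on its ends. Every link that is on preserves $z$, so $t$ is unreachable from $s$.

**From settings to patterns.** The following lemma is proved in Appendix A.1.

**Lemma 1.** *There are an $n$-vertex graph $G$, a vertex $v_0$ of $G$, and a map from settings to $n$-vertex patterns $Q$ with a fixed pivot $u_0$, such that:*

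*(a) each edge bit of $Q$ is a constant or a switch;*

*(b) if $t$ is unreachable from $s$, then $(u_0,v_0)\in S_{(Q,G)}$;*

*(c) if $t$ is reachable from $s$ through at most $h$ links, then $(u_0,v_0)\notin S^T_{(Q,G)}$ for all $T\ge b^3h$.*

## 4 Theoretical analysis

We turn a network into a fixed sequence of transitivity steps, bound the length of such sequences, and combine the two results. Full proofs of Theorems 1 and 2 are in the Appendix.

The *route graph* is the undirected graph on the base cells and $s,t$ whose edges are the links of the route and all pairs $\{(2k,\sigma),(0,\sigma^\pi)\}$. These pairs form a matching, and those that touch the route belong to it. Hence the component of $s$ is exactly the route.

A *schedule* $\Pi$ is a sequence of *steps* $(\alpha,\beta,\gamma)$, each a triple of base cells or terminals. Initially the edges of the route graph and all pairs $\{\alpha,\alpha\}$ are *known*. A step makes $\{\alpha,\gamma\}$ known if its *premises* $\{\alpha,\beta\}$ and $\{\beta,\gamma\}$ are known. The schedule *succeeds* if $\{s,t\}$ becomes known.

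**(1) From networks to schedules.**

**Theorem 1.** *Let $\mathcal N$ be a monotone network on the switches with $|\mathcal N|\le n^5$. There are a real number $\theta^*$ and a schedule $\Pi$, the latter depending only on $\mathcal N$ and the transversal, such that:*

*(a) $\mathbb E\,|\Pi|=O(|\mathcal N|)$;*

*(b) the output on a random closed setting is at least $\theta^*$ with probability $1-o(1)$;*

*(c) for all but an $o(1)$ fraction of transversals, the output is at most $\theta^*$ on every open setting for which $\Pi$ fails.*

*Proof outline.* Each gate receives a short list of local conditions on $\chi$, each of which guarantees a lower bound on the value of the gate. The extension property lets us replace many conditions by their common part. Only $O(1)$ conditions per gate lie inside the transversal on average. The schedule performs the transitivity steps needed to combine them. See Appendix A.2.

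**(2) The length of schedules.**

**Theorem 2.** *Under (1), a fixed schedule $\Pi$ succeeds with probability $O\big(|\Pi|/(m8^k)\big)$ over the choice of $\pi$ and the route.*

*Proof outline.* For many row links of the route, we take the first step that spans the link with a long pair. Such a step must guess a cell on each side of the link. Averaged over $\pi$, a guess is right with probability $O(8^{-k})$. The order of the steps determines which guess belongs to which link, and this gains a factor proportional to $m$. See Appendix A.3.

**(3) The size of filters.** Put $\lambda=b^{23}=2^{O(\sqrt{\log n\log\log n})}$.

**Theorem 3.** *For every large $n$ there are an $n$-vertex graph $G$ with two edge labels and a vertex $v_0$ with the following property. For each integer $T$ with $\lambda\le T\le n^2$ there are distributions $\mathcal D^+,\mathcal D^-$ on $n$-vertex patterns with pivot $u_0$ such that:*

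*(a) $(u_0,v_0)\in S_{(Q,G)}$ for every $Q$ drawn from $\mathcal D^+$;*

*(b) $(u_0,v_0)\notin S^T_{(Q,G)}$ for every $Q$ drawn from $\mathcal D^-$;*

*(c) every monotone network of size at most $Tn^3/\lambda$ either rejects $\mathcal D^+$ or accepts $\mathcal D^-$ with probability $1-o(1)$.*

*In particular, the smallest $T$-filter for $G$ has size $Tn^{3-o(1)}$, and the smallest monotone network deciding whether $(u_0,v_0)\in S_{(Q,G)}$ has size $n^{5-o(1)}$.*

*Proof.* Take $G$ from Lemma 1. Let $m$ be the largest integer of the form $60c+10$ with $m\le T/b^{10}$. Then $c\ge1$ and $m\ge T/(2b^{10})$. Since $2^k\ge n/(2b^4)$, we have $m\le 4\cdot4^k/b^2$, so (1) holds. Moreover,
$$m8^k\ \ge\ \frac{Tn^3}{16\,b^{22}} .$$

Let $\mathcal D^+$ and $\mathcal D^-$ be the images of the closed and open settings. Lemma 1 gives (a) and (b), because $b^3\cdot bm\le T$.

By Lemma 1(a), a network of size at most $Tn^3/\lambda$ on patterns is also a monotone network on the switches. Apply Theorem 1 to it. The resulting schedule is independent of $\pi$ and the route. By Theorem 2, it succeeds with probability $O(|\mathcal N|/(m8^k))=O(1/b)$.

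With probability $1-o(1)$, the output is therefore at least $\theta^*$ on $\mathcal D^+$ and at most $\theta^*$ on $\mathcal D^-$. A threshold below $\theta^*$ rejects almost all of $\mathcal D^+$. Any other threshold accepts almost all of $\mathcal D^-$. This proves (c). The matching upper bounds are in Section 2. ∎

## 5 Conclusion

For $n$-vertex patterns and graphs with two edge labels, no monotone network improves on unrolled dual simulation by more than a factor $n^{o(1)}$ in the worst case. The sequential algorithm is cheaper by a factor $n^{2-o(1)}$. This is an unconditional reason to keep the algorithm beside a monotone model.

The hard patterns are as large as the data graph, and we do not determine the complexity for much smaller patterns. It also remains open whether the exponent 5 persists when the network need only accept true homomorphic matches.

## References

[1] N. Alon and R. Boppana. The monotone circuit complexity of Boolean functions. *Combinatorica* 7, 1987.

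[2] N. Alon and J. Spencer. *The Probabilistic Method*, 4th ed. Wiley, 2016.

[3] R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. *STOC*, 2020.

[4] M. Cairo and R. Rizzi. The complexity of simulation and matrix multiplication. *SODA*, 2017.

[5] B. Cavalar and I. Oliveira. Boolean circuit complexity and two-dimensional cover problems. arXiv:2503.14117, 2025.

[6] S. de Rezende, N. Fleming, D. Janett, J. Nordström and S. Pang. Truly supercritical trade-offs for resolution, cutting planes, monotone circuits, and Weisfeiler–Leman. *STOC*, 2025.

[7] S. de Rezende and M. Vinyals. Lifting with colourful sunflowers. *CCC*, 2025.

[8] D. Eppstein. Lower bounds for non-adaptive shortest path relaxation. *WADS*, 2023.

[9] R. Fagin. Probabilities on finite models. *J. Symbolic Logic* 41, 1976.

[10] A. Garg, M. Göös, P. Kamath and D. Sokolov. Monotone circuit lower bounds from resolution. *STOC*, 2018.

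[11] M. Göös, G. Maystre, K. Risse and D. Sokolov. Supercritical tradeoffs for monotone circuits. *STOC*, 2025.

[12] S. Guo, W. Xie, P. Lu, T. Deng, R. Zhang, J. Li, X. Huang and Z. Liu. Improving subgraph matching by combining algorithms and graph neural networks. *KDD*, 2025.

[13] M. Henzinger, T. Henzinger and P. Kopke. Computing simulations on finite and infinite graphs. *FOCS*, 1995.

[14] S. Jukna. Lower bounds for tropical circuits and dynamic programs. *Theory of Computing Systems* 57, 2015.

[15] S. Lovett, R. Meka, I. Mertz, T. Pitassi and J. Zhang. Lifting with sunflowers. *ITCS*, 2022.

[16] S. Ma, Y. Cao, W. Fan, J. Huai and T. Wo. Strong simulation: Capturing topology in graph pattern matching. *ACM TODS* 39, 2014.

[17] P. Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *J. Symbolic Logic* 62, 1997.

[18] A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Soviet Math. Doklady* 31, 1985.

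[19] A. Razborov. A new kind of tradeoffs in propositional proof complexity. *J. ACM* 63, 2016.

[20] P. Wałęga and B. Cuenca Grau. Preservation theorems for unravelling-invariant classes: A uniform approach for modal logics and graph neural networks. arXiv:2602.01856, 2026.

[21] R. Ying, Z. Lou, J. You, C. Wen, A. Canedo and J. Leskovec. Neural subgraph matching. arXiv:2007.03092, 2020.

## A Appendix

### A.1 Proof of Lemma 1

We first use only the condition on outgoing edges. Call a pair *dead* if repeated application of this condition removes it.

**(1) Matrix equations.** Consider $L$ unknown Boolean $R\times C$ matrices, each defined by one equation of the following forms:

- (i) $D=D'\vee D''$;
- (ii) $D=D'\wedge D''$;
- (iii) $D(u,v)=\bigvee_{u'}\big(Y(u,u')\wedge D'(u',f(v))\big)$, for a fixed map $f:C\to C$;
- (iv) $D=A$.

The entries of $Y$ and $A$ are constants or switches. The system may be recursive, and we take its least solution.

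For each unknown $D$, create pattern vertices $D_u$ for $u\in R$ and graph vertices $D^v$ for $v\in C$. Add to $G$ a vertex $\bot$ with loops of both labels, so that no pair containing $\bot$ is dead. For each column $v$, add to both $Q$ and $G$ a path starting at a vertex $[v]$. Its labels spell a word of length $\lceil\log|C|\rceil$ that identifies $v$. Then $([v],[v'])$ is dead exactly when $v\ne v'$.

The equations contribute the following edges.

(i) In $Q$, add $D_u\xrightarrow1D'_u$ and $D_u\xrightarrow2D''_u$. In $G$, add $D^v\xrightarrow1D'^v$ and $D^v\xrightarrow2D''^v$.

(ii) In $Q$, give $D_u$ a 1-edge to a new vertex with 1-successor $D'_u$ and 2-successor $D''_u$. In $G$, give $D^v$ 1-edges to two new vertices. The first has 1-successor $D'^v$ and 2-successor $\bot$. The second has 1-successor $\bot$ and 2-successor $D''^v$.

(iii) In $Q$, add $D_u\xrightarrow1D'_{u'}$ when $Y(u,u')=1$. In $G$, add $D^v\xrightarrow1D'^{f(v)}$.

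(iv) In $Q$, add $D_u\xrightarrow1[v]$ when $A(u,v)=1$. In $G$, add $D^v\xrightarrow1[v']$ for all $v'\ne v$.

In each case the removal condition for $(D_u,D^v)$ is the given equation. In (iv), for example, the only edge of $D_u$ that $D^v$ cannot answer is the edge to $[v]$. Hence $(D_u,D^v)$ is dead exactly when $D(u,v)=1$ in the least solution. Forms (i)–(iii) propagate a removal in at most two rounds, and form (iv) takes $O(\log|C|)$ rounds. The graph $G$ does not depend on the switches.

**(2) Equations for the maze.** For bits $a,a'$ and indices $i,j\in[b]$, define two maps. The map $e_{ai}$ sends each copy of $(\ell,x_1\cdots x_k)$ to copy $i$ of $(\ell+1,x_2\cdots x_ka)$; it is arbitrary on phase $2k$. The map $f_{a'j}$ sends each copy of $y_1\cdots y_k$ to copy $j$ of $y_2\cdots y_ka'$.

Let $A_{aa'ij}(u,v)$ be the switch of the shift link from $(u,v)$ to $(e_{ai}(u),f_{a'j}(v))$, or $0$ if there is no such shift link. Let $A_s$ and $A_t$ hold the terminal switches, and extend $X$ by zeros to $R\times R$. The cells from which $t$ is reachable form the least solution of
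$$D(u,v)=A_t(u,v)\ \vee\ \bigvee_{u'}\big(X(u,u')\wedge D(u',v)\big)\ \vee\bigvee_{a,a',i,j}\big(A_{aa'ij}(u,v)\wedge D(e_{ai}(u),f_{a'j}(v))\big).$$
This splits into $O(b^2)$ equations of forms (i)–(iv).

Next form $A_s\wedge D$. Take its disjunction over rows by (iii) with the all-ones matrix. Take the disjunction over columns by $\lceil\log|C|\rceil$ doubling steps with cyclic shifts of $C$. Every entry of the final matrix tells whether $t$ is reachable from $s$. Let $(u_0,v_0)$ be the pair for one such entry.

We have $L=O(b^2)$. A path of $h$ links thus removes $(u_0,v_0)$ within $O(Lh+\log|C|)\le b^3h$ rounds. Both graphs have $O(b^3k2^k)=o(n)$ vertices.

**(3) Incoming edges.** Pad $Q$ to $n$ vertices and $G$ to $n-1$ vertices with isolated vertices. Add to $G$ a vertex $\top$ with edges of both labels to every vertex, including itself. No pair $(u,\top)$ is ever removed, so the condition on incoming edges always holds. The other vertices gain no outgoing edges. Therefore DualSim removes exactly the dead pairs, in the same rounds. ∎

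### A.2 Proof of Theorem 1

**(1) Terms.** For a set $U$ of lines, let $\mathrm{pt}(U)$ consist of $s$, $t$ and the cells whose row and column both lie in $U$. A *term* $P=(U,\mu,\approx)$, of size $|P|=|U|\le2w$, has two further components:

- a partial matching $\mu$ between the phase-$2k$ rows and the phase-$0$ rows of $U$;
- an equivalence relation $\approx$ on $\mathrm{pt}(U)$ with $s\not\approx t$, such that $(u,v)\approx(u',v)$ whenever $\mu$ matches $u$ with $u'$ and $v$ is a column of $U$.

A coloring *satisfies* $P$, written $\chi\models P$, if the following three conditions hold:

- two distinct rows of $U$ have the same color exactly when they are matched;
- the columns of $U$ have distinct colors;
- $z$ is constant on every class of $\approx$.

The *restriction* of $P$ to $U'\subseteq U$ keeps the induced matching and the induced equivalence relation. The unique term $\emptyset$ of size $0$ is satisfied by every coloring.

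A term has at most $2w(w^2+2)^{2w}\le w^{5w}$ extensions by one given line. Indeed, one chooses a partner for the line, or none, and a class for each new cell.

**Lemma 2.** *A coloring of $U'$ that satisfies the restriction of $P$ to $U'$ extends to a coloring of $U$ that satisfies $P$.*

*Proof.* Give each class that meets $\mathrm{pt}(U')$ its value under $z$, and give the other classes the value $0$. Color the remaining lines one at a time, so that every colored cell takes the value of its class.

A row whose partner is already colored receives the color of that partner. This is correct because their cells are equivalent. Every other line receives a color not yet used by a line of its kind, with the required entries of $F$. The extension property provides such a color. For a new column the requirements are consistent, since rows of equal color are matched and their cells are equivalent. ∎

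The next lemma is a simple form of the sunflower lemmas in [3, 7, 15].

**Lemma 3.** *Let $(A_i,\chi_i)_{i\in I}$ be a nonempty finite family, where $A_i$ is a set of at most $2w$ lines and $\chi_i:A_i\to[K]$. Suppose that each set $Z$ of lines lies in $A_i$ for at most a fraction $w^{-w|Z|}$ of the indices. Then a uniform coloring extends some $\chi_i$ with probability at least $1-2^{-w^3}$.*

*Proof.* Fix a line $x$ and change all prescribed colors $\chi_i(x)$ to $1$. This does not increase the success probability. To see this, condition on the colors of the other lines. If a member avoiding $x$ is satisfied, success is certain in both cases. Otherwise, if some member is satisfied outside $x$, the probability is at least $1/K$ before the change and exactly $1/K$ after it. Otherwise it is $0$ in both cases.

After doing this for all lines, we need only show that a random set of density $1/K$ contains some $A_i$ with the stated probability. Let $B$ contain each line independently with probability $p=1/(Kw^3)$. Let $Y$ be the average over $i$ of $p^{-|A_i|}\mathbf 1[A_i\subseteq B]$. Then $\mathbb EY=1$ and
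$$\mathbb EY^2=\operatorname{avg}_{i,j}p^{-|A_i\cap A_j|}\le\operatorname{avg}_i\sum_{Z\subseteq A_i}(pw^w)^{-|Z|}\le\big(1+Kw^{3-w}\big)^{2w}\le2 .$$
By Cauchy–Schwarz, $B$ contains some $A_i$ with probability at least $1/2$. The union of $w^3$ independent copies of $B$ has density at most $1/K$ and fails with probability at most $2^{-w^3}$. ∎

**(2) Lists.** Each gate receives a list of distinct terms, each with a real *value*. Every list obeys the following invariant.

> (I) For every term $H$ and every $j>|H|$, at most $r^{\,j-|H|}$ listed terms of size $j$ restrict to $H$.

In particular, a list has at most $r^j$ terms of size $j$.

A constant gate lists $\emptyset$ with its constant as value. A gate reading a switch lists $\emptyset$ with value $0$ and one more term with value $1$. For $X(u,u')$, this term consists of the rows $u,u'$, matched. For a terminal or shift link, it consists of the lines of its ends, with the empty matching and with the two ends as the only nontrivial class.

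Now let $g=\varphi(g',g'')$. Take terms $P',P''$ of size at most $w$ from the lists of $g',g''$, with values $\theta',\theta''$. A *merger* of $P'$ and $P''$ is any term on the union of their lines whose matching restricts to theirs and whose equivalence relation contains theirs. Each merger is a *candidate* with value $\varphi(\theta',\theta'')$. A coloring that satisfies a merger satisfies both $P'$ and $P''$.

Start with an empty list for $g$, and process all candidates in nonincreasing order of value. For a candidate $P$ with value $\theta$, repeat the following.

- If $P$ is already listed, stop.
- If adding $P$ preserves (I), list it with value $\theta$ and stop.
- Otherwise, let $\mathcal F_H$ denote the set of terms of size $|P|$, among $P$ and the listed terms, that restrict to $H$. Choose a largest restriction $H$ of $P$ with $|\mathcal F_H|>r^{|P|-|H|}$, and *replace* $P$ by $H$.

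Each replacement decreases the size. Thus every candidate has a listed restriction whose value is at least its own. By induction, every gate lists $\emptyset$. Let $\theta^*$ be the value of $\emptyset$ at the output.

**(3) Closed settings.** A replacement *fails* for $\chi$ if $\chi$ satisfies $H$ but no member of $\mathcal F_H$. We bound its failure probability.

Let $Z$ be a nonempty set of lines outside $H$. A member of $\mathcal F_H$ that contains $Z$ restricts to one of at most $w^{5w|Z|}$ extensions of $H$ by $Z$. By (I) and the maximality of $H$, each extension accounts for at most $r^{|P|-|H|-|Z|}$ members. Hence $Z$ lies in at most a fraction $(w^{5w}/r)^{|Z|}=w^{-w|Z|}$ of $\mathcal F_H$.

Condition on a coloring of the lines of $H$ that satisfies $H$. For each member of $\mathcal F_H$, Lemma 2 gives a satisfying coloring of its other lines. By Lemma 3, the replacement fails with probability at most $2^{-w^3}$.

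Each gate has at most $(2r^w)^2w^{10w^2}$ candidates, and each candidate is replaced at most $2w$ times. As $|\mathcal N|\le r^w$, there are $2^{O(w^2\log w)}$ replacements in total. So with probability $1-o(1)$ none fails.

Fix such a coloring $\chi$. We claim that whenever a term $P$ is processed or listed at a gate $g$ with value $\theta$,
$$\chi\models P\quad\Longrightarrow\quad g\ge\theta\ \text{ on the closed setting of }\chi .$$
We use induction over the gates and the processing order. For input gates, the claim follows from the definition of the closed setting. For candidates, it follows from the monotonicity of $\varphi$. For a replacement, $\chi\models H$ implies that $\chi$ satisfies a member of $\mathcal F_H$. All members have value at least $\theta$ because of the processing order, so the claim holds for $H$.

Applying the claim to $\emptyset$ at the output proves (b).

**(4) The schedule.** Call a term *alive* if all its lines belong to the transversal. A term of size $j$ is alive with probability at most $b^{-j}$.

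Go through the non-input gates $g=\varphi(g',g'')$ in topological order. For each pair of alive terms listed at $g'$ and $g''$, let $U$ be the union of their lines. Append all steps $(\alpha,\beta,\gamma)\in\mathrm{pt}(U)^3$, grouped by $\beta$. This block is Warshall's algorithm, so directly after it the known pairs within $\mathrm{pt}(U)$ form an equivalence relation. These blocks make up $\Pi$.

Two terms of sizes $i$ and $j$ are both alive with probability at most $b^{-\max(i,j)}\le(2r)^{-i-j}$. The expected number of steps per gate is therefore at most
$$\sum_{i,j\ge0}2^{-i-j}\big((i+j)^2+2\big)^3=O(1).$$
This proves (a).

**(5) Open settings.** Call a transversal *good* if no listed term of size above $w$ is alive, and no nonempty term listed at the output is alive. The probability that it is not good is at most
$$|\mathcal N|\sum_{j>w}(r/b)^j+\sum_{j\ge1}(r/b)^j\ \le\ n^5r^{-w}+1/r=o(1).$$

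Fix a good transversal and an open setting on which $\Pi$ fails. Call a term *derived* at a given time if it is alive, its matching is the one that $\pi$ induces on its rows, and all its equivalent pairs are known. Restrictions of derived terms are derived.

We claim that after the blocks of a gate $g$, its list contains a derived term whose value is at least the value of $g$ on the open setting.

For a constant or a switch that is off, take $\emptyset$. For a switch that is on, take its other term. For a terminal or shift link, the empty matching is correct because its rows cannot include both phase $0$ and phase $2k$.

For $g=\varphi(g',g'')$, take the terms $P',P''$ given by induction, with values $\theta',\theta''$. They are alive, so their sizes are at most $w$. Let $U$ be the union of their lines. Equip $U$ with the matching induced by $\pi$ and with the relation "known" directly after the block for $P',P''$.

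This is a term: the row links given by $\pi$ are known from the start, and $\{s,t\}$ is never known. It is a derived merger of $P'$ and $P''$, and its value $\varphi(\theta',\theta'')$ is at least that of $g$. Its listed restriction proves the claim.

At the output, the only alive term is $\emptyset$. Hence the output is at most $\theta^*$, which proves (c). ∎

### A.3 Proof of Theorem 2

Unless stated otherwise, probabilities refer to a fixed $\pi$ and to *unconditioned* independent tokens. Segment $i$ depends only on $\sigma_{i-1}$ and $\sigma_i$. It contains a given base cell with probability $4^{-k}$.

**(1) Disjointness.** Two distinct segments agree in a given phase with probability $4^{-k}$. For nonadjacent segments this follows from independence. For segments $i$ and $i+1$ it follows by conditioning on $\sigma_i$. Thus two segments meet with probability at most $\eta=(2k+1)4^{-k}$. Each such event shares tokens with at most $6m$ others.

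We use the Lovász local lemma [2, Lemma 5.1.1] in the following form. Suppose that each of $N$ events is mutually independent of all but at most $d$ others and has probability at most $x(1-x)^d$, where $0\le x<1$. Then none occurs with probability at least $(1-x)^N$.

By (1) we have $\eta m\le1/24$, so $x=2\eta$ and $d=6m$ qualify. Therefore
$$\Pr[\text{segments disjoint}]\ \ge\ (1-2\eta)^{m^2/2}\ \ge\ e^{-m/12}\ \ge\ e^{-6c}. \tag{2}$$

**(2) Weights.** For base cells $\alpha,\beta$, let $\omega(\alpha,\beta)$ be the maximum over $i\ne j$ of the probability that segment $i$ contains $\alpha$ and segment $j$ contains $\beta$. Put $\omega=0$ if an argument is a terminal. The *weight* of a step $(\alpha,\beta,\gamma)$ is $\omega(\alpha,\beta)+\omega(\beta,\gamma)$. Let $W$ be the total weight of $\Pi$; it depends on $\pi$.

If $|i-j|\ge2$, the probability above is $16^{-k}$. If $j=i+1$, it does not depend on $i$, and we average it over $\pi$. Write $\sigma_i=xy$. For random $\pi$, the strings
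$$\sigma_{i-1}^\pi,\quad x,\quad y,\quad \pi(x),\quad \sigma_{i+1}$$
are independent and uniform. The cell $\alpha$ prescribes $2k$ bits of the first three strings, and $\beta$ prescribes $2k$ bits of the last three. Only the $k$ bits of $y$ can be prescribed twice, so the average probability is at most $8^{-k}$. The case $i=j+1$ is symmetric. Hence $\mathbb E_\pi\,\omega(\alpha,\beta)\le3\cdot8^{-k}$, and
$$\mathbb E_\pi W\le6\,|\Pi|\,8^{-k}. \tag{3}$$

**(3) Checkpoints.** Suppose that the segments are disjoint and $\Pi$ succeeds. Known pairs stay within components of the route graph, so we consider only points on the route.

The *index* of a cell is the number of its segment. The terminals $s$ and $t$ have indices $0$ and $m+1$. A pair with indices $i\le j$ *covers* $p$ if $i\le p<j$. It is *long* if $j-i\ge3$, and *short* otherwise. All initially known pairs are short.

The *checkpoints* are the $6c$ numbers $10,20,\dots,60c$. For a checkpoint $p$, let $\tau(p)$ be the first step that makes a long pair covering $p$ known. It exists because $\{s,t\}$ is such a pair.

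Exactly one premise of $\tau(p)$ covers $p$. Orient the step as $(\alpha,\beta,\gamma)$ so that this premise is $\{\beta,\gamma\}$, and let $h,i,j$ be the indices of $\alpha,\beta,\gamma$. By the choice of $\tau(p)$, the pair $\{\beta,\gamma\}$ is short. So $i\ne j$, both lie in $[p-1,p+2]$, and there are six possibilities for $(i,j)$.

Call $p$ *near* if $\{\alpha,\beta\}$ is short, and *far* otherwise. At least $3c$ checkpoints have the same kind.

**(4) Many near checkpoints.** At a near checkpoint, $|h-j|\ge3$ while $|h-i|\le2$ and $|i-j|\le2$. Thus $i$ lies strictly between $h$ and $j$, and one of the two gaps equals $2$. There are at most 12 possibilities for $(h,i,j)$, and the three segments depend only on $\sigma_{p-4},\dots,\sigma_{p+4}$.

One outer segment is independent of the other two. For a given oriented step and given indices, the three cells therefore lie in the three segments with probability at most $4^{-k}$ times the weight of the step.

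Different checkpoints involve disjoint sets of tokens. We sum over all sets of $c$ checkpoints and, for each of them, over the indices, the step and its orientation. Since $c\le4^k$, this gives
$$\Pr[\text{disjoint, success, at least }3c\text{ near}]\le2^{6c}\Big(\frac{24W}{4^k}\Big)^c\le2^{6c}\Big(\frac{24W}{c}\Big)^c. \tag{4}$$

**(5) Many far checkpoints.** At a far checkpoint $p$, call $\alpha$ the *anchor*. Let $Z_p$ be the set of tokens on which segments $i$ and $j$ depend. Their indices lie in $[p-2,p+2]$, so no segment depends on tokens from two of these sets. The segment of the anchor uses no token of $Z_p$, because $|h-i|\ge3$ and $|h-j|\ge3$. A terminal anchor uses no tokens at all.

Draw an arc from a far checkpoint $p$ to a far checkpoint $p'$ if the anchor segment of $p$ uses a token of $Z_{p'}$. This digraph has no loops and out-degree at most one, so its underlying graph is 3-colorable. Among $3c$ far checkpoints there is thus a set $J$ of $c$ with no arcs between them.

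Call a segment *visible* if it uses no token of $Z=\bigcup_{p\in J}Z_p$. The anchor of each $p\in J$ is a terminal or lies in a visible segment. The steps $\tau(p)$, $p\in J$, are distinct, since each has exactly one short premise and a short pair covers at most one checkpoint.

Record only the *set* of these $c$ positions in $\Pi$, with two bits for each. One bit gives the orientation of the step. The other tells whether $p\ge h$ or $p<h$.

We claim that this record, together with $J$, the pairs $(i,j)$ and the tokens outside $Z$, determines which step belongs to which checkpoint. Process the recorded steps in the order of $\Pi$. A step names its anchor. The index $h$ is then determined, since the anchor is a terminal or lies in a unique visible segment.

Consider any checkpoint $p'$ on the recorded side of $h$ that is nearer to $h$ than $p$ is. Since $|p-p'|\ge10$ and $|i-p|\le2$, the long premise $\{\alpha,\beta\}$ covers $p'$. This premise was known before $\tau(p)$, so $\tau(p')$ precedes $\tau(p)$. Hence $p$ is the nearest checkpoint of $J$ on that side that has not yet received a step. This proves the claim.

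Now fix $J$ and the pairs $(i,j)$, for which there are at most $2^{6c}6^c$ choices. Condition on the tokens outside $Z$. Each record that decodes successfully prescribes, for every $p\in J$, one cell in segment $i$ and one in segment $j$. These events depend on the disjoint sets $Z_p$. They all hold with probability at most the product of the weights of the recorded steps.

The sum of these products over all $c$-element sets of steps is at most $W^c/c!\le(eW/c)^c$. The recorded bits contribute a factor $4^c$. Therefore
$$\Pr[\text{disjoint, success, at least }3c\text{ far}]\le2^{6c}\Big(\frac{24eW}{c}\Big)^c. \tag{5}$$

**(6) Combining the bounds.** Add (4) and (5), and divide by (2). For every $\pi$,
$$\Pr[\text{success}\mid\text{disjoint}]\le\min\Big\{1,\Big(\frac{c_0W}{c}\Big)^c\Big\}\le\frac{c_0W}{c},$$
where $c_0$ is an absolute constant. Averaging over $\pi$, and using (3) and $m\le70c$, gives the bound $O\big(|\Pi|/(m8^k)\big)$. ∎
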